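# SHARP ERROR ESTIMATES FOR SEMILINEAR ELLIPTIC CONTROL PROBLEMS WITH FINITELY MANY STATE CONSTRAINTS AND NONUNIQUE MULTIPLIERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We discretize a semilinear elliptic control problem in dimension $n=2,3$ by linear finite elements and piecewise constant controls on quasi-uniform meshes. The cost integrand is strongly convex in the control, and there are control bounds and finitely many state constraints of integral type, which need not be linearly independent. Under Robinson's qualification and a second order sufficient condition whose multiplier may depend on the direction, the controls converge with order $h$ in $L^2$ and $h^{2/(n+2)}$ in $L^\infty$. Under a further first order condition, which makes the adjoint state unique but not the multiplier, the $L^\infty$ error and the distance of the discrete multipliers to the multiplier set are of order $h$. If in addition the data are somewhat smoother, this distance and the $L^2$ errors of states, adjoint states and post-processed controls are of order $h^2$. Examples show that the exponents for the discrete controls and multipliers cannot be increased.

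**Mathematics Subject Classification.** 49K20, 49M25, 65N30, 90C31.

*Keywords and phrases:* State constraints, semilinear elliptic equation, nonunique Lagrange multipliers, finite element method, error estimates.

## 1. INTRODUCTION

This paper deals with the finite element approximation of a distributed control problem for a semilinear elliptic equation, subject to control bounds and finitely many equality and inequality state constraints. For this problem Casas [4, Th. 6.8] proved
$$|\bar\lambda-\lambda_h|+\|\bar u-\bar u_h\|_{L^\infty(\Omega)}\le Ch^\sigma ,\tag{1.1}$$
where $\sigma=1$ for triangulations of nonnegative type and $\sigma=2-n/2$ otherwise. Besides a second order sufficient condition, he assumed that the derivatives of the active state constraints are linearly independent on the set where the control bounds are inactive. We call this hypothesis (LI). It makes the multiplier unique, and it is used throughout [4] to construct feasible controls and to recover multipliers.

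Our purpose is to remove (LI) and find the optimal orders. We keep the assumptions (A1)–(A3) of [4] on the data, and the same discretization. Let $\Lambda$ be the set of multipliers. We assume Robinson's qualification (R) and a second order condition (SSC), which asks that each nonzero critical direction have positive curvature for *some* $\lambda\in\Lambda$. The results are as follows.

* There are discrete local solutions with $\|\bar u-\bar u_h\|_{L^2}\le Ch$ and $\|\bar u-\bar u_h\|_{L^\infty}\le Ch^{2/(n+2)}$.
* Under a further condition (U), which allows linearly dependent constraints, every discrete stationary pair near $\bar u$ satisfies $\operatorname{dist}(\lambda_h,\Lambda)+\|\bar u-\bar u_h\|_{L^\infty}\le Ch$.
* Under (U) and a smoothness assumption (A4), which covers the usual quadratic costs and integral constraints, $\operatorname{dist}(\lambda_h,\Lambda)\le Ch^2$. States, adjoint states and post-processed controls then converge with order $h^2$ in $L^2$.

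The hypotheses of [4] imply (R), (SSC) and (U). Hence (1.1) holds with $\sigma=1$ also on general quasi-uniform meshes in dimension three, and under (A4) the order of the multipliers is two. Neither strict complementarity nor any structure of the active set is required.

Later work on finitely many state constraints has mostly concerned point constraints, which (A3) excludes; see Casas and Mateos [6]. Multiplier estimates of essentially second order were obtained by Merino, Tröltzsch and Vexler [15] for finite dimensional controls under linear independence, and by Leykekhman, Meidner and Vexler [14] for a linear-quadratic model problem. Deriving $L^2$ estimates from quadratic growth and a Slater type condition is a known technique, see Neitzel, Pfefferer and Rösch [17], and our $L^2$ estimate follows it. The post-processing is due to Meyer and Rösch [16], who treated control constraints under an assumption on the measure of the elements where the control has kinks. We know of no earlier rates for the multipliers, or for the controls in $L^\infty$, for the present problem without linear independence.

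Error bounds for optimality systems were proved by Hager and Gowda [10] for degenerate problems, under a second order condition at a fixed multiplier, and by Kanzow and Steck [12] under the strict Robinson condition. No such bound holds under (SSC) for general perturbations: changing the constraints by $h^2$ may move the solution by $h$ (Remark 3.4). The main point of this paper is that the finite element error is not a general perturbation. It enters all constraints through the same state, so it respects their linear dependences up to higher order terms. We combine this fact with the use of Hoffman's lemma as in [10], and with an extremality argument of the kind behind Anitescu's theorem [1] on isolated stationary points.

Section 2 describes the problem. Section 3 contains the optimality conditions and the error bound for perturbed optimality systems. The discrete problems are introduced in Section 4 and their stationary points are analyzed in Section 5. The main results are Theorems 6.1 and 6.2. Section 7 shows that the exponents for the controls and multipliers are optimal, and that none of (R), (U), (A4) can be dropped.

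## 2. THE CONTROL PROBLEM

Let $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, be bounded, open and convex, with $C^{1,1}$ boundary $\Gamma$. Let $Ay=-\sum_{i,j}\partial_j(a_{ij}\partial_iy)+a_0y$ be uniformly elliptic, with $a_{ij}\in C^{0,1}(\bar\Omega)$ and $0\le a_0\in L^\infty(\Omega)$. We fix $p\in(n,\infty)$, and write $\|\cdot\|_q$ for the norm of $L^q(\Omega)$ and $\|\cdot\|=\|\cdot\|_2$. The state $y_u$ solves
$$Ay+f(\cdot,y)=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma .$$
Given real numbers $\alpha<\beta$ and $m=n_e+n_i$, put
$$U_{ad}=\{u\in L^\infty(\Omega):\alpha\le u\le\beta\},\quad Q=\{0\}^{n_e}\times(-\infty,0]^{n_i},\quad K=\mathbb R^{n_e}\times[0,\infty)^{n_i}.$$
With $F=(F_1,\dots,F_m):C(\bar\Omega)\to\mathbb R^m$, the problem is
$$(\mathrm P)\qquad \min J(u)=\int_\Omega L(x,y_u,u)\,dx\quad\text{subject to}\quad u\in U_{ad},\quad G(u):=F(y_u)\in Q .$$

The following assumptions, those of [4], are in force throughout. In them $M>0$ is arbitrary, and all bounds may depend on $M$ but are uniform in the remaining variables.

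**(A1)** $f$ is measurable in $x$ and $C^2$ in $y$, $f(\cdot,0)\in L^\infty(\Omega)$ and $\partial_yf\ge0$. For $|y|\le M$, $\partial_yf$ and $\partial_y^2f$ are bounded and $\partial^2_yf$ is Lipschitz in $y$.

**(A2)** $L$ is measurable in $x$ and $C^2$ in $(y,u)$, $L(\cdot,0,0)\in L^1(\Omega)$ and $\partial_u^2L\ge\nu>0$. For $|y|,|u|\le M$, we have $|\partial_yL|\le\psi_M\in L^p(\Omega)$, $\partial_uL$ is Lipschitz in $x$, and $D^2_{(y,u)}L$ is bounded and Lipschitz in $(y,u)$.

**(A3)** Each $F_j$ is of class $C^2$, $F_j'(y)\in L^p(\Omega)$, and for $\|y_1\|_\infty,\|y_2\|_\infty\le M$,
$$\|F_j'(y_2)-F_j'(y_1)\|_p+\|F_j''(y_2)-F_j''(y_1)\|\le C\|y_2-y_1\|_\infty ,$$
where the second norm is that of bilinear forms on $C(\bar\Omega)$.

The next assumption is used only where it is mentioned.

**(A4)** $\partial_uL\in C^{1,1}(\bar\Omega\times[-M,M]^2)$, and $\|F'_j(y_2)-F'_j(y_1)\|\le C\|y_2-y_1\|$ for $\|y_1\|_\infty,\|y_2\|_\infty\le M$.

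It holds if $L=L_0(x,y)+\frac\nu2u^2$ and $F_j(y)=\int_\Omega g_j(x,y)\,dx$ with $\partial_y^2g_j$ bounded for $|y|\le M$.

We recall from [4, Sect. 2] that $J$ and $G$ are of class $C^2$ in $L^\infty(\Omega)$. Let $\varphi_{ju}\in H^1_0(\Omega)$ solve
$$A^*\varphi_{ju}+\partial_yf(\cdot,y_u)\varphi_{ju}=\begin{cases}\partial_yL(\cdot,y_u,u),&j=0,\\ F_j'(y_u),&1\le j\le m,\end{cases}\tag{2.1}$$
and set
$$\varphi_{u,\lambda}=\varphi_{0u}+\sum_{j=1}^m\lambda_j\varphi_{ju},\qquad d_{u,\lambda}=\partial_uL(\cdot,y_u,u)+\varphi_{u,\lambda}.$$
Then $G_j'(u)v=\int_\Omega\varphi_{ju}v$. The derivatives in $u$ of $\mathcal L(u,\lambda)=J(u)+\lambda\cdot G(u)$ are $\mathcal L'(u,\lambda)v=\int_\Omega d_{u,\lambda}v$ and
$$\mathcal L''(u,\lambda)v^2=\int_\Omega\big[(\partial_y^2L-\varphi_{u,\lambda}\partial_y^2f)z^2+2\partial_y\partial_uL\,zv+\partial_u^2L\,v^2\big]dx+\lambda\cdot F''(y_u)z^2.\tag{2.2}$$
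Here the coefficients are evaluated at $(x,y_u,u)$, and $z\in H^1_0(\Omega)$ solves $Az+\partial_yf(\cdot,y_u)z=v$.

By elliptic regularity [9], $y_u$ and $\varphi_{ju}$ are bounded in $W^{2,p}(\Omega)\subset C^1(\bar\Omega)$ for $u\in U_{ad}$. Since $H^2(\Omega)\subset C(\bar\Omega)$, we also have
$$\|y_u-y_w\|_\infty+\|\varphi_{ju}-\varphi_{jw}\|_\infty\le C\|u-w\|\qquad(u,w\in U_{ad}),\tag{2.3}$$
and $J''(u)$, $G_j''(u)$ are uniformly bounded forms on $L^2(\Omega)$. The following property is of the type used in [7].

**Lemma 2.1.** *Let $u_k\in U_{ad}$, $u_k\to\bar u$ in $L^2(\Omega)$, $\lambda_k\to\lambda$, $\|v_k\|=1$ and $v_k\rightharpoonup v$ in $L^2(\Omega)$. Then $G''(u_k)v_k^2\to G''(\bar u)v^2$ and*
$$\liminf_{k\to\infty}\mathcal L''(u_k,\lambda_k)v_k^2\ge\mathcal L''(\bar u,\lambda)v^2+\nu(1-\|v\|^2).$$

*Proof.* The linearized states converge weakly in $H^2(\Omega)$, hence uniformly. The coefficients in (2.2) are bounded and converge in measure. So all terms converge, except possibly $\int c_kv_k^2$, where $c_k=\partial_u^2L(\cdot,y_{u_k},u_k)$ has limit $c$. This term equals $\nu+\|(c_k-\nu)^{1/2}v_k\|^2$, and $(c_k-\nu)^{1/2}v_k\rightharpoonup(c-\nu)^{1/2}v$. Weak lower semicontinuity of the norm concludes the proof. □

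## 3. OPTIMALITY CONDITIONS OF FIRST AND SECOND ORDER

From now on $\bar u$ is a local solution of (P) in the sense of $L^\infty(\Omega)$, and $\bar y=y_{\bar u}$. By (2.3) and Lemma 4.1 below, a constraint with $G_j(\bar u)<0$ stays inactive in an $L^2$ neighbourhood of $\bar u$, also for the discrete problems with small $h$. Its multipliers vanish. We delete such constraints, so that $G(\bar u)=0$.

Robinson's qualification $0\in\operatorname{int}\,(G'(\bar u)(U_{ad}-\bar u)-Q)$ can be written with the canonical basis $\mathbf e_i$ of $\mathbb R^m$:

**(R)** There are $\delta>0$, $u_i^\pm\in U_{ad}$ and $q_i^\pm\in Q$ such that $G'(\bar u)(u_i^\pm-\bar u)=\pm\delta\mathbf e_i+q_i^\pm$ for $1\le i\le m$.

Under (R) the set
$$\Lambda=\{\lambda\in K:\ \mathcal L'(\bar u,\lambda)(u-\bar u)\ge0\ \ \forall u\in U_{ad}\}$$
is nonempty and compact [3, Th. 3.9].

Let $\mathcal S(x,y,\varphi)$ be the unique root $s$ of $\partial_uL(x,y,s)+\varphi=0$, and let $\operatorname{Proj}$ be the projection onto $[\alpha,\beta]$. By (A2), $\mathcal S$ is Lipschitz on bounded sets, and for $u\in[\alpha,\beta]$,
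$$u=\operatorname{Proj}\mathcal S(x,y,\varphi)\iff(\partial_uL(x,y,u)+\varphi)(\tau-u)\ge0\quad\forall\tau\in[\alpha,\beta].\tag{3.1}$$
Thus $\bar u=\operatorname{Proj}\mathcal S(\cdot,\bar y,\varphi_{\bar u,\lambda})$ for every $\lambda\in\Lambda$, and $\bar u$ is Lipschitz.

The critical cone is
$$C_{\bar u}=\{v\in L^2(\Omega):\ v\ge0\text{ where }\bar u=\alpha,\ \ v\le0\text{ where }\bar u=\beta,\ \ G'(\bar u)v\in Q,\ \ J'(\bar u)v\le0\}.$$
We use the standard second order condition for nonunique multipliers; see [3], and Wachsmuth [20] for the matching necessary condition.

**(SSC)** $\max_{\lambda\in\Lambda}\mathcal L''(\bar u,\lambda)v^2>0$ for every $v\in C_{\bar u}\setminus\{0\}$.

For $\mu\in\mathbb R^m$ put $\Phi_\mu=\sum_{j=1}^m\mu_j\varphi_{j\bar u}$. By (2.1), the linear dependences among the constraints form the space
$$N=\{\mu:\Phi_\mu=0\}=\{\mu:\mu\cdot F'(\bar y)=0\}.$$
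For $\bar\lambda\in K$ let $K_{\bar\lambda}=\{\mu:\mu_j\ge0\text{ if }j>n_e\text{ and }\bar\lambda_j=0\}$. Our last condition is the following.

**(U)** There is $\bar\lambda\in\Lambda$ such that, with $\bar d=d_{\bar u,\bar\lambda}$, every $\mu\in K_{\bar\lambda}$ satisfying
$$\Phi_\mu(x)(\tau-\bar u(x))\ge0\quad\text{for all }\tau\in[\alpha,\beta]\text{ and a.e. }x\in\{\bar d=0\}$$
belongs to $N$.

Applying (U) to $\mu=\lambda-\bar\lambda$ with $\lambda\in\Lambda$ gives $\Lambda=K\cap(\bar\lambda+N)$. The adjoint state $\bar\varphi=\varphi_{\bar u,\lambda}$ is then the same for all $\lambda\in\Lambda$.

**Remark 3.1.** A function $\Phi_\mu$ as in (U) vanishes on the set $\{\alpha<\bar u<\beta\}$. So (U) holds whenever the functions $\varphi_{j\bar u}$, $1\le j\le m$, have the same rank on this set as on $\Omega$, whatever that rank is.

Hypothesis (LI), which is (3.1) in [4], provides $\bar w_j\in L^\infty(\Omega)$ supported in some set $\{\alpha+\varepsilon\le\bar u\le\beta-\varepsilon\}$ with $G_i'(\bar u)\bar w_j=\delta_{ij}$. It implies (R), with $u_i^\pm=\bar u\pm\delta\bar w_i$. It also implies (U) with $N=\{0\}$, because $\mu_j=\int\Phi_\mu\bar w_j$. In that case (SSC) is condition (3.13) of [4].

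The next result is a known type of growth condition [3, 7]. We need it for infeasible controls.

**Theorem 3.2.** *Under (R) and (SSC) there are $\rho,C>0$ such that*
$$\|u-\bar u\|^2\le C\max\{J(u)-J(\bar u),\ \operatorname{dist}(G(u),Q)\}\qquad\forall u\in U_{ad},\ \|u-\bar u\|\le\rho .$$

*Proof.* Otherwise there are $u_k\in U_{ad}$ with $0<t_k=\|u_k-\bar u\|\to0$ for which the maximum is $o(t_k^2)$. A subsequence of $v_k=(u_k-\bar u)/t_k$ has a weak limit $v$, and first order expansions give $v\in C_{\bar u}$. For each $\lambda\in\Lambda$ there are $\hat u_k$ between $\bar u$ and $u_k$ with
$$o(t_k^2)\ge\mathcal L(u_k,\lambda)-\mathcal L(\bar u,\lambda)\ge\tfrac12t_k^2\mathcal L''(\hat u_k,\lambda)v_k^2 .$$
Lemma 2.1 yields
$$\max_{\lambda\in\Lambda}\mathcal L''(\bar u,\lambda)v^2+\nu(1-\|v\|^2)\le0.\tag{3.2}$$
This is impossible for $v=0$. Since $\|v\|\le1$, it contradicts (SSC) for $v\ne0$. □

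We now come to the central result of this section.

**Theorem 3.3.** *Assume (R), (SSC) and (U). For every $M>0$ there are $\varepsilon,C>0$ with the following property. Let $u\in U_{ad}$, $\lambda\in K$, $g\in Q$, $e\in L^2(\Omega)$ and $r\in(0,\varepsilon]$ satisfy $|\lambda|\le M$, $t:=\|u-\bar u\|\le\varepsilon$, and*
$$\lambda\cdot g=0,\qquad e\,(\tau-u)\ge0\ \text{ a.e., for all }\tau\in[\alpha,\beta],\tag{3.3}$$
$$\|e-d_{u,\lambda}\|+|g-G(u)|\le r,\tag{3.4}$$
$$|\mu\cdot(g-G(u))|\le r(r+t)|\mu|\qquad\forall\mu\in N.\tag{3.5}$$
*Then $t+\operatorname{dist}(\lambda,\Lambda)\le Cr$.*

*Proof.* Suppose that there are such data with $t_k,r_k\to0$ and
$$t_k+\operatorname{dist}(\lambda_k,\Lambda)>kr_k.\tag{3.6}$$
Passing to a subsequence, we may assume that $\lambda_k\to\lambda^*$ and that $I=\{j:g_{kj}=0\}$ does not depend on $k$. By (3.3), $\lambda_k$ and $\lambda^*$ vanish outside $I$. Since $e_k\to d_{\bar u,\lambda^*}$ in $L^2(\Omega)$, (3.3) also gives $\lambda^*\in\Lambda$.

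*Step 1: the multipliers.* Let $\psi_k=\Phi_{\lambda_k-\bar\lambda}$, so that $d_{\bar u,\lambda_k}=\bar d+\psi_k$. From (2.3) and (3.4),
$$\|e_k-\bar d-\psi_k\|\le C(t_k+r_k).$$
We claim that $\|\psi_k\|\le C(t_k+r_k)$. If not, $(t_k+r_k)/\|\psi_k\|\to0$ along a subsequence. The cone $\{\Phi_\mu:\mu\in K_{\bar\lambda}\}$ is finitely generated, hence closed and finite dimensional. So a further subsequence of $\psi_k/\|\psi_k\|$ converges to some $\Phi_\mu$ with $\mu\in K_{\bar\lambda}$ and $\|\Phi_\mu\|=1$. On $\{\bar d=0\}$ we have $e_k/\|\psi_k\|\to\Phi_\mu$ in $L^2$. Passing to the limit in (3.3) gives $\Phi_\mu(\tau-\bar u)\ge0$ there. Then $\Phi_\mu=0$ by (U), a contradiction.

The polyhedron
$$\Lambda_I=\{\lambda\in K:\ \Phi_{\lambda-\bar\lambda}=0,\ \lambda_j=0\text{ for }j\notin I\}\subset\Lambda$$
contains $\lambda^*$. By Hoffman's lemma [11], the distance to a nonempty polyhedron is bounded by a constant times the residual of its defining system. Hence there are $\hat\lambda_k\in\Lambda_I$ with
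$$|\lambda_k-\hat\lambda_k|\le C\|\psi_k\|\le C(t_k+r_k).$$
Now (3.6) shows that $t_k>0$ for large $k$ and that $r_k=o(t_k)$.

*Step 2: curvature at $\lambda^*$.* We may assume $v_k=(u_k-\bar u)/t_k\rightharpoonup v$. By (3.4), $g_k/t_k\to G'(\bar u)v$. Therefore $G'(\bar u)v\in Q$, and $G_j'(\bar u)v=0$ for $j\in I$.

From (3.3) we get $\int e_kv_k\le0$, so $\mathcal L'(u_k,\lambda_k)v_k\le r_k$. In the limit, $J'(\bar u)v=\mathcal L'(\bar u,\lambda^*)v\le0$. Thus $v\in C_{\bar u}$.

Subtracting $\mathcal L'(\bar u,\hat\lambda_k)v_k\ge0$ and using the mean value theorem, we obtain
$$r_k\ge t_k\mathcal L''(\hat u_k,\lambda_k)v_k^2+(\lambda_k-\hat\lambda_k)\cdot G'(\bar u)v_k ,$$
with $\hat u_k$ between $\bar u$ and $u_k$. The last term is $o(t_k)$, because $\lambda_k-\hat\lambda_k$ is $O(t_k)$ and vanishes outside $I$. Lemma 2.1 gives
$$\mathcal L''(\bar u,\lambda^*)v^2+\nu(1-\|v\|^2)\le0.\tag{3.7}$$

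*Step 3: $\lambda^*$ maximizes the curvature.* Let $\lambda\in\Lambda$ and $\mu=\lambda-\lambda^*\in N$. Since $\lambda^*\cdot g_k=0$, we have $\mu\cdot g_k=\lambda\cdot g_k\le0$. By (3.5),
$$\mu\cdot G(u_k)\le r_k(r_k+t_k)|\mu|=o(t_k^2).$$
As $G(\bar u)=0$ and $\mu\cdot G'(\bar u)=0$, the left hand side equals $\frac12t_k^2\,\mu\cdot G''(\check u_k)v_k^2$ for some $\check u_k$ between $\bar u$ and $u_k$. By Lemma 2.1, $\mu\cdot G''(\bar u)v^2\le0$, that is,
$$\mathcal L''(\bar u,\lambda)v^2\le\mathcal L''(\bar u,\lambda^*)v^2 .$$
Together with (3.7) this gives (3.2), which is impossible. □

**Remark 3.4.** A condition like (3.5) is already needed in $\mathbb R^2$. Minimize $-x_2$ subject to $x_2+x_1^2\le0$ and $x_2-x_1^2+r\le0$. For $r=0$ the origin satisfies the analogues of (R), (SSC) and (U). For $r>0$ the solutions have $x_1=\pm\sqrt{r/2}$.

## 4. FINITE ELEMENT APPROXIMATION OF (P)

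We use the discretization of [4]. Let $\mathcal T_h$ be a shape regular and quasi-uniform family of simplicial triangulations, with mesh size $h$, of convex polytopes $\bar\Omega_h$ whose boundary vertices lie on $\Gamma$. Points of $\Omega\setminus\Omega_h$ are at distance $O(h^2)$ from $\Gamma$, and $|\Omega\setminus\Omega_h|\le Ch^2$. The boundary elements are enlarged so as to obtain a partition of $\Omega$ into sets $\hat T\supset T$ of diameter at most $Ch$.

Let $U_h$ be the space of functions that are constant on each $\hat T$, and $U_{h,ad}=U_h\cap U_{ad}$. Let $Y_h$ consist of the continuous piecewise linear functions that vanish outside $\Omega_h$. Define $\Pi_hv\in U_h$ by $\Pi_hv|_{\hat T}=|T|^{-1}\int_Tv$.

For Lipschitz $v$ we have $\|v-\Pi_hv\|_\infty\le Ch\|v\|_{C^{0,1}}$. Poincaré's inequality on each $T$ gives, for $v\in L^\infty(\Omega)$ and $z\in H^1(\Omega)\cap L^\infty(\Omega)$,
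$$\Big|\int_\Omega(v-\Pi_hv)z\Big|\le Ch\|v-\Pi_hv\|\,\|\nabla z\|+Ch^2\|v\|_\infty\|z\|_\infty.\tag{4.1}$$

Let $a$ be the bilinear form of $A$. The discrete state $y_h(u)\in Y_h$ is defined by
$$a(y_h(u),z)+\int_\Omega f(x,y_h(u))z=\int_\Omega uz\qquad\forall z\in Y_h ,$$
and the discrete problem is
$$(\mathrm P_h)\qquad\min J_h(u_h)=\int_{\Omega_h}L(x,y_h(u_h),u_h)\,dx\quad\text{subject to}\quad u_h\in U_{h,ad},\quad G_h(u_h):=F(y_h(u_h))\in Q.$$
Let $\varphi_{hj}(u)\in Y_h$ be the Galerkin solution of (2.1) with $y_h(u)$ in place of $y_u$. By [4, Ths. 4.2 and 4.3],
$$J_h'(u)v=\int_{\Omega_h}\big(\partial_uL(x,y_h(u),u)+\varphi_{h0}(u)\big)v,\qquad G_{hj}'(u)v=\int_\Omega\varphi_{hj}(u)v .$$
Constants $C,c>0$ never depend on $h$.

**Lemma 4.1.** *For $u\in U_{h,ad}$ and $0\le j\le m$,*
$$\|y_u-y_h(u)\|+\|\varphi_{ju}-\varphi_{hj}(u)\|\le Ch^2,\tag{4.2}$$
$$\|y_u-y_h(u)\|_\infty+\|\varphi_{ju}-\varphi_{hj}(u)\|_\infty\le Ch.\tag{4.3}$$

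*Proof.* Estimate (4.2), and (4.3) with $h^{2-n/2}$ in place of $h$, are contained in [4, Lemma 4.4]; see [2, 5] for the proofs. Only (4.3) for $n=3$ remains. We use the classical weighted norm technique (cf. [18]), in a form that requires only our regularity assumptions.

Let $R_h$ be the Ritz projection and $I_h$ the nodal interpolation onto $Y_h$. Fix $x_0\in\Omega_h$ and define $g_h\in Y_h$ by $a(z,g_h)=z(x_0)$ for all $z\in Y_h$. The inverse inequality $\|z\|_\infty\le Ch^{-1/2}\|z\|_{H^1}$ and the bound $\|g_h\|_{H^1}^2\le Cg_h(x_0)$ give $\|g_h\|_\infty\le C/h$.

Let $2\le q<3$, $\phi\in L^{q'}(\Omega)$, and let $w\in W^{2,q'}(\Omega)\cap H_0^1(\Omega)$ solve $Aw=\phi$. Then $\int\phi g_h=(R_hw)(x_0)$ and
$$\|R_hw-I_hw\|_\infty\le Ch^{-1/2}\|w-I_hw\|_{H^1(\Omega_h)}\le Ch^{2-3/q'}\|\phi\|_{q'} .$$
Since $q'>3/2$, also $\|I_hw\|_\infty\le C\|\phi\|_{q'}$. Hence $\|g_h\|_q\le C_q$.

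Choose $1<\gamma<\min\{2,3-6/p\}$ and put $\omega=(|x-x_0|^2+h^2)^{1/2}$. On each $T$, $\omega$ is comparable to a constant $\omega_T\ge h$. Interpolation and inverse estimates give
$$\|\omega^\gamma g_h-I_h(\omega^\gamma g_h)\|_{H^1(T)}\le Ch|\omega^\gamma g_h|_{H^2(T)}\le C\omega_T^{\gamma-1}\|g_h\|_{L^2(T)} .$$
Moreover $a(I_h(\omega^\gamma g_h),g_h)=I_h(\omega^\gamma g_h)(x_0)\le Ch^{\gamma-1}$. Expanding $a(\omega^\gamma g_h,g_h)$ and using ellipticity and Young's inequality, we obtain
$$\int_\Omega\omega^\gamma|\nabla g_h|^2\le Ch^{\gamma-1}+C\int_\Omega\omega^{\gamma-2}g_h^2\le C .$$
The last step is Hölder's inequality with $q<3$ so close to $3$ that $(2-\gamma)q/(q-2)<3$.

As $\gamma<3-6/p$, the function $\omega^{-\gamma/2}$ is bounded in $L^{2p/(p-2)}(\Omega)$. Consequently $\|g_h\|_{W^{1,p'}}\le C$. For $w\in W^{2,p}(\Omega)\cap H_0^1(\Omega)$ it follows that
$$|(R_hw-I_hw)(x_0)|=|a(w-I_hw,g_h)|\le Ch\|w\|_{W^{2,p}} ,$$
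and therefore $\|w-R_hw\|_\infty\le Ch\|w\|_{W^{2,p}}$. Finally, by (4.2),
$$(y_h(u)-R_hy_u)(x_0)=\int_\Omega\big[f(x,y_u)-f(x,y_h(u))\big]g_h=O(h^2).$$
This proves (4.3) for the state.

The same argument applies to the adjoint states with the transposed form. There the function tested with $g_h$ has $L^2$ norm at most $C(\|y_u-y_h(u)\|_\infty+\|\varphi_{ju}-\varphi_{hj}(u)\|)\le Ch$. □

The functions $F_j'(y)$ and $\psi_M$ are bounded in $L^2(\Omega)$, so (4.2) controls the errors in the functionals. On $\Omega\setminus\Omega_h$ we have $|L(x,y_u,u)-L(x,0,0)|\le C(h^2\psi_M+1)$. With $c_h=\int_{\Omega\setminus\Omega_h}L(x,0,0)\,dx$, we conclude that
$$|G(u)-G_h(u)|+|J(u)-J_h(u)-c_h|\le Ch^2\qquad\forall u\in U_{h,ad}.\tag{4.4}$$

**Theorem 4.2.** *Under (R), for small $h$ there is a feasible control $w_h$ of $(\mathrm P_h)$ with $\|w_h-\bar u\|_\infty\le Ch$ and $J(w_h)\le J(\bar u)+Ch^2$.*

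*Proof.* For $\xi\in\mathbb R^m$ with $\sum|\xi_i|\le1$, and $\xi_i^\pm=\max\{\pm\xi_i,0\}$, set
$$w(\xi)=\bar u+\sum_i\big[\xi_i^+(u_i^+-\bar u)+\xi_i^-(u_i^--\bar u)\big]\in U_{ad},\qquad q(\xi)=\sum_i(\xi_i^+q_i^++\xi_i^-q_i^-)\in Q .$$
Then $G'(\bar u)(w(\xi)-\bar u)=\delta\xi+q(\xi)$ and $\|\Pi_hw(\xi)-w(\xi)\|_\infty\le C(h+|\xi|)$. By (4.4), Taylor's formula and (4.1), the continuous function
$$E_h(\xi)=G_h(\Pi_hw(\xi))-\delta\xi-q(\xi)$$
satisfies $|E_h(\xi)|\le C_1(h^2+|\xi|^2)$. For small $h$, the map $-E_h/\delta$ sends the ball $|\xi|\le2C_1h^2/\delta$ into itself, and Brouwer's theorem gives a fixed point $\xi_h$.

The control $w_h=\Pi_hw(\xi_h)$ satisfies $G_h(w_h)=q(\xi_h)\in Q$ and $\|w_h-\Pi_h\bar u\|_\infty\le Ch^2$. Hence
$$J(w_h)-J(\bar u)=\int_\Omega d_{\bar u,0}(\Pi_h\bar u-\bar u)+O(h^2).$$
This is $O(h^2)$ by (4.1), because $\bar u$ and $d_{\bar u,0}$ are Lipschitz. □

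## 5. STATIONARY POINTS OF $(\mathrm P_h)$

We call $(\bar u_h,\lambda_h)$ a *stationary pair* if $\bar u_h$ is feasible for $(\mathrm P_h)$, $\lambda_h\in K$, $\lambda_h\cdot G_h(\bar u_h)=0$, and
$$\big(J_h'(\bar u_h)+\lambda_h\cdot G_h'(\bar u_h)\big)(u_h-\bar u_h)\ge0\qquad\forall u_h\in U_{h,ad}.\tag{5.1}$$
Write $\bar y_h=y_h(\bar u_h)$ and $\bar\varphi_h=\varphi_{h0}(\bar u_h)+\sum_j\lambda_{hj}\varphi_{hj}(\bar u_h)$. Then (5.1) means that
$$\bar u_h|_{\hat T}=\operatorname{Proj}s_T,\qquad\text{where}\quad\int_T\big[\partial_uL(x,\bar y_h,s_T)+\bar\varphi_h\big]dx=0.\tag{5.2}$$

**Lemma 5.1.** *Under (R) there are $\varepsilon_1,M>0$ such that the following holds whenever $h+\|\bar u_h-\bar u\|\le\varepsilon_1$. If $\bar u_h$ is a local solution of $(\mathrm P_h)$, it belongs to a stationary pair. Every stationary pair $(\bar u_h,\lambda_h)$ satisfies $|\lambda_h|\le M$.*

*Proof.* At a local solution, the Fritz John rule [8] gives a nonzero $(\lambda_0,\lambda)\in[0,\infty)\times K$ that satisfies complementarity and (5.1) with $\lambda_0J_h'$ in place of $J_h'$. A stationary pair corresponds to $\lambda_0=1$. By (2.3), (4.1) and (4.3),
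$$G_h'(\bar u_h)(\Pi_hu_i^\pm-\bar u_h)=\pm\delta\mathbf e_i+q_i^\pm+O(\varepsilon_1).$$
Testing with $\Pi_hu_i^\pm$ and using $\lambda\cdot q_i^\pm\le0$, we get $\delta|\lambda_i|\le C\lambda_0+C\varepsilon_1|\lambda|$ for every $i$. For small $\varepsilon_1$ this gives $|\lambda|\le M\lambda_0$, and in particular $\lambda_0>0$. □

In the rest of this section $(\bar u_h,\lambda_h)$ is a stationary pair with $|\lambda_h|\le M$. We associate with it the functions
$$y^h=y_{\bar u_h},\qquad\varphi^h=\varphi_{\bar u_h,\lambda_h},\qquad s^h=\mathcal S(\cdot,y^h,\varphi^h),\qquad u^h=\operatorname{Proj}s^h .$$
They are Lipschitz, uniformly in $h$. By the mean value theorem for integrals, $s_T=\mathcal S(x_T,\bar y_h(x_T),\bar\varphi_h(x_T))$ for some $x_T\in T$. So (4.3) gives
$$|s_T-s^h|\le Ch\ \text{ on }\hat T,\qquad\|\bar u_h-u^h\|_\infty\le Ch.\tag{5.3}$$

Under (A4), the difference $\bar u_h-u^h$ is of order $h^2$ in a weak norm. To prove this we need to control the elements on which $s^h$ meets a bound. The next lemma is related to the fact that the positive part of a $W^{2,1}$ function has a measure as its Hessian; see Savaré [19].

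**Lemma 5.2.** *Let $s\in H^2(\Omega)$, and let $\mathcal Z$ be the set of those $T\in\mathcal T_h$ that contain a zero of $s$. Then $\sum_{T\in\mathcal Z}\int_T|s|\le Ch^2\|s\|_{H^2(\Omega)}$.*

*Proof.* Extend $s$ to a function of $H^2(\mathbb R^n)$ supported in a fixed ball, and normalize it to have norm one. For $T\in\mathcal Z$ choose a zero $x_T\in T$, and let $B_T\supset T$ be the closed ball with center $x_T$ and radius $h$. Each point lies in at most $N_0$ of these balls, with $N_0$ independent of $h$.

By the Bramble–Hilbert lemma and the embedding $H^2\subset C$, there is $\ell_T(x)=\xi_T\cdot(x-x_T)$ with
$$\|s-\ell_T\|_{L^\infty(B_T)}\le E_T:=Ch^{2-n/2}|s|_{H^2(B_T)} .$$
The Cauchy–Schwarz inequality gives $\sum_{\mathcal Z}h^nE_T\le Ch^2$.

Take a radial function $\eta\in C_c^\infty(B_1(0))$ with $0\le\eta\le1$ and $\eta(0)=1$. Put $\eta_T=\eta((\cdot-x_T)/h)$ and $\zeta=\sum_{\mathcal Z}\eta_T$. Integration by parts gives $\int|\ell_T|\Delta\eta_T=c_\eta h^{n-1}|\xi_T|$ with $c_\eta>0$. Therefore
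$$c_\eta\sum_{\mathcal Z}h^{n-1}|\xi_T|\le\int_{\mathbb R^n}|s|\Delta\zeta+C\sum_{\mathcal Z}h^{n-2}E_T .$$
Kato's inequality $\Delta|s|\ge\operatorname{sign}(s)\Delta s$ [13], tested with $N_0-\zeta\ge0$, bounds the integral by $N_0\|\Delta s\|_{L^1}$. Hence $\sum_{\mathcal Z}h^{n-1}|\xi_T|\le C$. It remains to sum the inequalities $\int_T|s|\le Ch^n(h|\xi_T|+E_T)$. □

**Theorem 5.3.** *We have*
$$\|y^h-y_{u^h}\|+\|\varphi^h-\varphi_{u^h,\lambda_h}\|\le Ch^k,\tag{5.4}$$
*with $k=1$ in general and $k=2$ under (A4).*

*Proof.* The case $k=1$ follows from (2.3) and (5.3). Assume (A4). Then $\mathcal S$ is $C^{1,1}$ on bounded sets, so $s^h$ is bounded in $H^2(\Omega)$.

The function $\partial_u^2L$ is now Lipschitz in all variables. By (5.3), for each $T$ there is a constant $\nu_T\ge\nu$ such that, on $T$,
$$\partial_uL(x,y^h,s_T)+\varphi^h=\partial_uL(x,y^h,s_T)-\partial_uL(x,y^h,s^h)=\nu_T(s_T-s^h)+O(h^2).$$
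Integrating over $T$ and comparing with (5.2) gives
$$\nu\int_T|s_T-\Pi_hs^h|\le Ch^2|T|+C\int_T\big(|\bar y_h-y^h|+|\bar\varphi_h-\varphi^h|\big).$$
By (4.2), it follows that $\|\bar u_h-\operatorname{Proj}\Pi_hs^h\|_1\le Ch^2$.

If $s^h$ takes neither of the values $\alpha,\beta$ on $T$, then $\operatorname{Proj}\Pi_hs^h=\Pi_hu^h$ on $T$. If it takes a value $\tau\in\{\alpha,\beta\}$, both functions differ from $\tau$ by at most $\Pi_h|s^h-\tau|$. Lemma 5.2, applied to $s^h-\alpha$ and $s^h-\beta$, therefore yields $\|\bar u_h-\Pi_hu^h\|_1\le Ch^2$. With (4.1) we obtain
$$\Big|\int_\Omega(\bar u_h-u^h)z\Big|\le Ch^2(\|z\|_{H^1}+\|z\|_\infty).\tag{5.5}$$

The function $w=y^h-y_{u^h}$ solves $Aw+c_0w=\bar u_h-u^h$ with $0\le c_0\le C$. Let $z\in H^1_0(\Omega)$ solve $A^*z+c_0z=w$. Then $\|z\|_{H^2}\le C\|w\|$, and (5.5) gives $\|w\|\le Ch^2$.

For $\chi=\varphi^h-\varphi_{u^h,\lambda_h}$, subtracting the adjoint equations gives
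$$A^*\chi+\partial_yf(\cdot,y^h)\chi=\partial_u\partial_yL(\cdot,y_{u^h},u^h)(\bar u_h-u^h)+\vartheta ,$$
where $\|\vartheta\|\le C(\|w\|+\|\bar u_h-u^h\|_\infty^2)\le Ch^2$ by (A1), (A2) and (A4). The coefficient of $\bar u_h-u^h$ is uniformly Lipschitz. The same duality argument thus gives $\|\chi\|\le Ch^2$. □

## 6. CONVERGENCE AND ERROR ESTIMATES

**Theorem 6.1.** *Assume (A1)–(A3), and let $\bar u$ be a local solution of (P) satisfying (R) and (SSC). There are $\rho,h_0,C>0$ such that, for $h<h_0$, $J_h$ attains its minimum over the feasible controls of $(\mathrm P_h)$ with $\|u_h-\bar u\|\le\rho$. Every minimizer $\bar u_h$ is a local solution of $(\mathrm P_h)$, belongs to a stationary pair $(\bar u_h,\lambda_h)$, and satisfies*
$$\|\bar u-\bar u_h\|+\|\bar y-\bar y_h\|_\infty\le Ch,\qquad\|\bar u-\bar u_h\|_\infty\le Ch^{2/(n+2)}.\tag{6.1}$$
*Moreover $\operatorname{dist}(\lambda_h,\Lambda)\to0$ as $h\to0$.*

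*Proof.* Take $\rho$ from Theorem 3.2. For small $h$, the set over which we minimize is compact and contains the control $w_h$ of Theorem 4.2. By (4.4),
$$J(\bar u_h)\le J(w_h)+Ch^2\le J(\bar u)+Ch^2,\qquad\operatorname{dist}(G(\bar u_h),Q)\le Ch^2 .$$
Theorem 3.2 gives $\|\bar u_h-\bar u\|\le Ch$, and the estimate for the states follows from (2.3) and (4.3). For small $h$ the ball constraint is inactive, so $\bar u_h$ is a local solution and Lemma 5.1 applies.

By (5.3), the function $v=u^h-\bar u$ satisfies $\|v\|\le Ch$. It is bounded and Lipschitz uniformly in $h$, and $\Omega$ is convex. Hence $|v|\ge\|v\|_\infty/2$ on a set of measure at least $c\|v\|_\infty^n$. This gives $\|v\|_\infty^{n+2}\le Ch^2$, and (5.3) completes the proof of (6.1).

If $\lambda^*$ is a cluster point of the bounded family $\lambda_h$ as $h\to0$, passing to the limit in the definition of $u^h$ gives $\bar u=\operatorname{Proj}\mathcal S(\cdot,\bar y,\varphi_{\bar u,\lambda^*})$. By (3.1), $\lambda^*\in\Lambda$. □

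For a stationary pair we define the post-processed control, as in [16], by
$$\tilde u_h=\operatorname{Proj}\mathcal S(\cdot,\bar y_h,\bar\varphi_h).$$

**Theorem 6.2.** *In addition to the assumptions of Theorem 6.1, suppose that (U) holds. There are $\varepsilon_0,h_0,C>0$ such that, for $h<h_0$, every stationary pair of $(\mathrm P_h)$ with $\|\bar u_h-\bar u\|\le\varepsilon_0$ satisfies*
$$\operatorname{dist}(\lambda_h,\Lambda)+\|\bar u-\bar u_h\|_\infty+\|\bar y-\bar y_h\|_\infty+\|\bar\varphi-\bar\varphi_h\|_\infty\le Ch.\tag{6.2}$$
*If (A4) also holds, then*
$$\operatorname{dist}(\lambda_h,\Lambda)+\|\bar u-\tilde u_h\|+\|\bar y-\bar y_h\|+\|\bar\varphi-\bar\varphi_h\|\le Ch^2.\tag{6.3}$$
*In particular, these estimates apply to the local solutions of Theorem 6.1.*

*Proof.* Let $k$ be as in Theorem 5.3. By Lemma 5.1, $|\lambda_h|\le M$ if $\varepsilon_0$ and $h_0$ are small. We apply Theorem 3.3 to
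$$u=u^h,\qquad\lambda=\lambda_h,\qquad g=F(\bar y_h),\qquad e=\partial_uL(\cdot,y^h,u^h)+\varphi^h .$$
By (5.3), $t=\|u^h-\bar u\|\le\varepsilon_0+Ch$. Condition (3.3) follows from stationarity and (3.1). From Lemma 4.1, (2.3), (5.3) and (5.4),
$$\|\bar y_h-y_{u^h}\|_\infty\le Ch,\qquad\|\bar y_h-y_{u^h}\|\le Ch^k,\qquad\|e-d_{u^h,\lambda_h}\|\le Ch^k .$$
In particular $|g-G(u^h)|\le Ch^k$.

To verify (3.5), put $y_\theta=y_{u^h}+\theta(\bar y_h-y_{u^h})$ for $0\le\theta\le1$. We have $\|F_j'(y_\theta)-F_j'(\bar y)\|\le C(t+h^k)$, by (A3) if $k=1$ and by (A4) if $k=2$. For $\mu\in N$ we know that $\mu\cdot F'(\bar y)=0$. Therefore
$$|\mu\cdot(g-G(u^h))|=\Big|\int_0^1\!\!\int_\Omega\mu\cdot\big[F'(y_\theta)-F'(\bar y)\big](\bar y_h-y_{u^h})\,dx\,d\theta\Big|\le C|\mu|(t+h^k)h^k .$$
Thus (3.4) and (3.5) hold with $r=C_0h^k$ for a large fixed $C_0$. After decreasing $\varepsilon_0$ and $h_0$, Theorem 3.3 provides $\hat\lambda_h\in\Lambda$ with
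$$\|u^h-\bar u\|+|\lambda_h-\hat\lambda_h|\le Ch^k.\tag{6.4}$$

By (5.3) and (6.4), $\|\bar u_h-\bar u\|\le Ch$. Since $\bar\varphi=\varphi_{\bar u,\hat\lambda_h}$, estimate (2.3) gives $\|y^h-\bar y\|_\infty+\|\varphi^h-\bar\varphi\|_\infty\le Ch$. The Lipschitz property of $\mathcal S$ then yields $\|u^h-\bar u\|_\infty\le Ch$. Now (6.2) follows from (4.3) and (5.3).

If $k=2$, then (2.3) and (6.4) give $\|y_{u^h}-\bar y\|+\|\varphi_{u^h,\lambda_h}-\bar\varphi\|\le Ch^2$. Adding (5.4) and (4.2), we obtain the bounds for $\bar y_h$ and $\bar\varphi_h$ in (6.3). Finally,
$$|\tilde u_h-\bar u|\le C(|\bar y_h-\bar y|+|\bar\varphi_h-\bar\varphi|)$$
pointwise, which completes the proof. □

Remark 3.1 gives the following consequence.

**Corollary 6.3.** *Under the hypotheses of [4, Th. 6.8], estimate (1.1) holds with $\sigma=1$ for $n=2$ and $n=3$, whether or not the triangulations are of nonnegative type. If (A4) also holds, then $|\bar\lambda-\lambda_h|\le Ch^2$.*

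## 7. OPTIMALITY OF THE ESTIMATES

The order $h$ for $\bar u_h$ cannot be improved in $L^2$ or $L^\infty$, since piecewise constant functions approximate no better a function that is $C^1$ and nonconstant on some ball. For the other exponents we use one family of convex problems. The lower bounds hold for every family of meshes as in Section 4 and all small $h$.

Let $\Omega$ be the unit ball, $A=-\Delta$, $f\equiv-2n$ and $[\alpha,\beta]=[0,1]$. Take $L=\frac12u^2+b(x)u$, with $b\ge-\frac12$ Lipschitz, and write $b^\pm=\max\{\pm b,0\}$. The state of $u=0$ is $y_0=1-|x|^2$. We impose the single inequality
$$F(y)=\kappa-2n\int_\Omega(y-y_0)\le0,\qquad\kappa=\int_\Omega y_0b^- .$$
Put $y_{0h}=y_h(0)$ and $\epsilon_h=\|\nabla(y_0-y_{0h})\|^2$. Since $\nabla y_0=-2x$ and $\nabla y_{0h}$ is piecewise constant, $\epsilon_h\ge ch^2$. Galerkin orthogonality gives
$$G(u)=\kappa-\int_\Omega y_0u,\qquad G_h(u)=\kappa+\epsilon_h-\int_\Omega y_{0h}u .$$

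The unique solution is $\bar u=b^-$, and $0\in\Lambda$. Condition (R) holds because $G(1)<0$, and (SSC) holds because $\mathcal L''v^2=\|v\|^2$. The discrete solution is unique, and
$$\bar u_h=\operatorname{Proj}(\lambda_h\Pi_hy_{0h}-\Pi_hb),\qquad u^h=\operatorname{Proj}(\lambda_hy_0-b).$$
Since $|\bar u_h-(\Pi_hb)^-|\le C\lambda_h$, feasibility of $\bar u_h$ implies
$$C\lambda_h\ge\kappa+\epsilon_h-\int_\Omega y_{0h}(\Pi_hb)^-.\tag{7.1}$$

**Example 7.1** (the exponent 2 in (6.3) is optimal). Take $b=0$. Then $\bar u\equiv\alpha$, so (LI) fails. Nevertheless (U) holds with $\bar\lambda=0$, because $\mu\ge0$ and $\Phi_\mu=-\mu y_0\ge0$ force $\mu=0$. Also (A4) holds and $\Lambda=\{0\}$. By (7.1), $\lambda_h\ge ch^2$.

**Example 7.2** (without (A4), the exponent 1 for the multipliers is optimal). For $l\ge2$ take $b=\frac12x_1^{1+l}\sin(x_1^{-l})$ if $x_1>0$, and $b=0$ otherwise. This function is Lipschitz, (LI) holds and $\Lambda=\{0\}$. We have $\Pi_h(b^-)-(\Pi_hb)^-=\min\{\Pi_h(b^+),\Pi_h(b^-)\}$. So (7.1), (4.1) and (4.2) give
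$$C\lambda_h\ge\int_\Omega y_0\min\{\Pi_h(b^+),\Pi_h(b^-)\}-Ch^2 .$$

Let $\xi=(\varepsilon h)^{1/(1+l)}$, and consider the elements contained in $\{\xi\le x_1\le2\xi,\ |x|\le\frac12\}$. Their total measure is at least $c\xi$. Each contains an axis-parallel cube of side $ch$, on which $x_1^{-l}$ runs through an interval of length at least $4\pi$, provided $\varepsilon$ is fixed small enough.

The derivative of $x_1^{-l}$ varies there by at most the factor $2^{l+1}$. Hence each of the sets $\{\pm b\ge\varepsilon h/4\}$ fills a fixed fraction of the element, and $\Pi_h(b^\pm)\ge ch$ on it. It follows that
$$\lambda_h\ge ch^{1+1/(1+l)},$$
where $l$ can be arbitrarily large.

**Example 7.3** (without (U), the exponent $2/(n+2)$ is optimal and the multipliers have no uniform rate). Fix $x_0\in\Gamma$ and $0<\theta\le1$. Put $r(x)=|x-x_0|$ and $b=y_0r^\theta$. This function is Lipschitz because $y_0\le2r$. Here $\bar u=0$, $\kappa=0$ and $\Lambda=\{\lambda\ge0:b\ge\lambda y_0\}=\{0\}$. We claim that
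$$\|\bar u-\bar u_h\|_\infty\ge ch^{\frac{2(1+\theta)}{n+2+\theta}},\qquad\lambda_h\ge ch^{\frac{2\theta}{n+2+\theta}}.\tag{7.2}$$

By (7.1), $\lambda_h>0$, so $\int y_{0h}\bar u_h=\epsilon_h$. With (4.2) and (6.1) we get
$$\int_{\Omega_h}y_0\bar u_h\ge\epsilon_h-Ch^3\ge\epsilon_h/2 .$$
Testing (5.1) with $u_h=0$ gives $\int_{\Omega_h}r^\theta y_0\bar u_h\le\lambda_h\epsilon_h$. Let $\varrho_h=(4\lambda_h)^{1/\theta}$, which tends to zero. The part of $\int_{\Omega_h}y_0\bar u_h$ over $\{r>\varrho_h\}$ is then at most $\epsilon_h/4$. Therefore
$$ch^2\le\int_{\{r\le\varrho_h\}}y_0\bar u_h\le C\varrho_h^{n+1}\|\bar u_h\|_\infty .$$

On the other hand, $u^h=\operatorname{Proj}(y_0(\lambda_h-r^\theta))$ satisfies
$$c\varrho_h^{1+\theta}\le\|u^h\|_\infty\le C\varrho_h^{1+\theta}.$$
For the lower bound, evaluate it on the radius through $x_0$ at the point where $r^\theta=\lambda_h/2$. By (5.3), we obtain $ch^2\le\varrho_h^{n+1}(\varrho_h^{1+\theta}+h)$.

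Since $(n+1)/(1+\theta)>1$, this excludes $\varrho_h^{1+\theta}\le h$ for small $h$. Hence $\varrho_h\ge ch^{2/(n+2+\theta)}$. This gives the bound for $\lambda_h$ in (7.2). The other bound follows from $\|\bar u_h\|_\infty\ge c\varrho_h^{1+\theta}-Ch$, because $2(1+\theta)<n+2+\theta$.

As $\theta\to0$, the exponents in (7.2) tend to $2/(n+2)$ and $0$. For $\theta=1$ we have $b\in C^{1,1}(\bar\Omega)$, so (A4) holds, and (6.2) still fails. Thus (U) cannot be replaced by uniqueness of the multiplier, even for a strictly convex problem with a Slater point.

**Example 7.4** (without (R), the discrete problems may be infeasible). Take $b=0$ and replace the bounds by $[\alpha,\beta]=[-1,0]$. Then $\bar u=0$ is the solution, $0$ is a multiplier and $\mathcal L''v^2=\|v\|^2$. By (4.3), the negative part $y_{0h}^-$ is supported in $\{y_0\le Ch\}$, a set of measure $O(h)$. Also $y_{0h}^-\le|y_0-y_{0h}|$. By (4.2), every $u_h\in U_{h,ad}$ therefore satisfies
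$$\int_\Omega y_{0h}u_h\le\|y_{0h}^-\|_1\le Ch^{5/2}<\epsilon_h$$
for small $h$. So $(\mathrm P_h)$ has no feasible control.
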